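\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\lpr}{\underline P}
\newcommand{\nex}{\underline E}

\title{A short proof of the error bound for finite approximations of coherent lower previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coherent lower prevision that is known on finitely many gambles usually has many coherent extensions. For finite sample spaces, \v Skulj bounded the distance between any two of them in terms of normed distances between the extreme points of a credal set, each obtained from a quadratic program.

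We give a short, self-contained proof of this result. The bound follows from one chain of inequalities, and the normed distance is shown to be the length of one projection. As a supplement, we prove that on a space with $s$ elements the bound is at most $s-1$ times the worst possible error, and that this factor is optimal.
\end{abstract}

\section{Introduction}

\emph{Coherent lower previsions} \cite{walley} describe uncertainty by the lower envelope of a set of expectation functionals. In computations such a model is often replaced by its values on a finite set $\K$ of gambles, for instance by its lower probabilities. One then needs to know how far apart two models can be if they agree on $\K$.

\v Skulj \cite{skulj} gave an upper bound for this distance, expressed through the extreme points of the largest compatible credal set. He also reduced its evaluation to quadratic programming. Other approximation problems are treated by Troffaes \cite{troffaes}, for choice functions, and by Montes, Miranda and Vicig \cite{montes}, for 2-monotone outer approximations. Normal cones of credal sets, which enter the bound, are studied further in \cite{skulj-cones}. We know of no proof of the bound other than the one in \cite{skulj} and its conference version.

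That proof has two parts. The first passes to the natural extension, derives a Euclidean bound by interchanging a maximum and a minimum, and then improves it by restricting the gambles to normal cones. The second part evaluates the resulting \emph{normed distance}. It extends the credal set to a cone and imports the description of the normal cones of a polyhedron \cite[Proposition~14.1]{gruber}. It then determines representatives of minimal norm, splits each generator orthogonally, and converts a fractional program into a quadratic one.

Our main simplification is to replace the whole second part by one observation: the normed distance from $E$ to $P$ is the length of the projection of $P-E$ onto the cone generated by the centred constraints active at $E$. The proof uses only the definition of the normal cone. The first part shrinks to one displayed line when the extreme point is chosen before the face, and the Euclidean bound is then a consequence instead of an intermediate step.

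Several ideas are borrowed. From \cite{skulj} we take the normed distance, the centring of gambles, the observation that the credal set of an extension meets every assessed face, and the extension that attains the pointwise bound. The projection argument is classical: it underlies Moreau's decomposition \cite{moreau} and the least squares proofs of Farkas' lemma (see \cite{dax}). We apply it to $P-E$, so that it returns the required distance directly. No result of these papers is assumed.

Section~\ref{s-not} fixes the notation and Section~\ref{s-conv} evaluates the normed distance. Section~\ref{s-dist} proves the main theorem and then a converse inequality, which to our knowledge is new. Section~\ref{s-alg} describes the resulting computation, and Section~\ref{s-con} concludes.

\section{Notation and basic results}\label{s-not}

\subsubsection*{Gambles and linear previsions}
The sample space $\X$ has $s\ge2$ elements. \emph{Gambles} are the vectors of $\LL=\mathbb R^{\X}$, which carries the standard inner product and the Euclidean norm. We write $1_A$ for the indicator of $A$, and $1_x$ for $1_{\{x\}}$. A \emph{linear prevision} $P$ is identified with its probability vector, so that $P(h)=P\cdot h$. The \emph{centred} version of a gamble $f$ is
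\[
f'=f-\frac{f\cdot 1_\X}{s}\,1_\X .
\]
Its coordinates sum to zero, and $v\cdot f'=v\cdot f$ whenever the coordinates of $v$ sum to zero.

\subsubsection*{Coherent lower previsions}
A \emph{coherent lower prevision} on $\LL$ is a map $\lpr(h)=\min_{Q\in\C}Q(h)$, where the \emph{credal set} $\C$ is a non-empty compact convex set of linear previsions. Throughout, $\K\subset\LL$ is finite and non-empty, and $\lpr_\K$ is the restriction to $\K$ of such a map. An \emph{extension} is any coherent lower prevision on $\LL$ that equals $\lpr_\K$ on $\K$.

\subsubsection*{The natural extension}
Let $\M$ be the set of linear previsions $P$ with $P(f)\ge\lpr_\K(f)$ for all $f\in\K$. By definition it contains the credal set of every extension. Hence $\nex(h)=\min_{P\in\M}P(h)$ is the smallest extension, called the \emph{natural extension}.

\section{Convex analysis on credal sets}\label{s-conv}

\subsection{Faces and normal cones}
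The set $\M$ is a polytope. We fix any description of the form
\begin{equation}\label{eq-M}
\M=\{p\colon p\cdot1_\X=1,\ \ p\cdot f_i\ge b_i\ \text{ for } i=1,\dots,n\}.
\end{equation}
For example, one may list the assessments on $\K$ and the constraints $p\cdot1_x\ge0$, with or without the redundant ones.

Let $\E$ be the finite set of extreme points of $\M$. Each $f\in\K$ determines a non-empty face and its set of extreme points,
\[
\M_f=\{P\in\M\colon P(f)=\lpr_\K(f)\},\qquad \E_f=\E\cap\M_f .
\]
A linear function attains its extrema over $\M$ at points of $\E$, and its extrema over $\M_f$ at points of $\E_f$.

For $E,P\in\M$, the \emph{normal cone} at $E$ and the \emph{normed distance} are
\begin{align*}
N_\M(E)&=\{h\in\LL\colon (Q-E)\cdot h\ge0\text{ for all }Q\in\M\},\\
d_E(E,P)&=\max_{h\in N_\M(E),\ \|h\|=1}(P-E)\cdot h .
\end{align*}
The quantity being maximized is non-negative, so inserting an absolute value, as in \cite{skulj}, changes nothing.

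\subsection{The normed distance as a projection}
Fix $E\in\M$. Let $I=\{i\colon E(f_i)=b_i\}$ index the constraints active at $E$, and put
\[
G_E=\Big\{\sum_{i\in I}\alpha_if_i'\colon \alpha_i\ge0\Big\}.
\]
We have $G_E\subseteq N_\M(E)$, since $(Q-E)\cdot f_i'=Q(f_i)-b_i\ge0$ for $Q\in\M$ and $i\in I$.

The cone $G_E$ is closed, for the usual reason. If the generators in a non-negative combination are linearly dependent, subtracting a suitable multiple of the dependence removes one of them. So $G_E$ is a finite union of cones with linearly independent generators, and each of those is closed. In particular, every vector has a nearest point in $G_E$.

\begin{prop}\label{p-proj}
Let $E,P\in\M$, and let $u$ be the point of $G_E$ nearest to $D=P-E$. Then $d_E(E,P)=\|u\|$.
\end{prop}

\begin{proof}
Put $v=u-D$. For $i\in I$ and $t\ge0$, the points $u+tf_i'$ and $tu$ lie in $G_E$. Differentiating their squared distances from $D$, at $t=0$ and $t=1$ respectively, gives
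\begin{equation}\label{eq-opt}
v\cdot f_i'\ge0\quad(i\in I),\qquad v\cdot u=0 .
\end{equation}
The coordinates of $v$ sum to zero, so $v\cdot f_i\ge0$ for $i\in I$. The other inequalities in \eqref{eq-M} are strict at $E$. Therefore $E+tv\in\M$ for small $t>0$. Every $h\in N_\M(E)$ thus satisfies $v\cdot h\ge0$, whence
\begin{equation}\label{eq-cs}
D\cdot h\le u\cdot h\le\|u\|\,\|h\| .
\end{equation}
This proves $0\le d_E(E,P)\le\|u\|$. If $u\ne0$, the gamble $h=u\in N_\M(E)$ gives equality, because $D\cdot u=\|u\|^2$ by \eqref{eq-opt}.
\end{proof}

\begin{cor}\label{c-qp}
Let $\Pi=(f_i'\cdot f_j')_{i,j\in I}$. If $d_E(E,P)>0$, the quadratic program
\begin{equation}\label{eq-qp}
\text{minimize }\ \alpha^t\Pi\alpha\quad\text{subject to}\quad\sum_{i\in I}\alpha_i\,(f_i'\cdot D)=1,\quad\alpha\ge0
\end{equation}
has minimum $d_E(E,P)^{-2}$. Otherwise it is infeasible.
\end{cor}

\begin{proof}
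The program minimizes $\|h\|^2$ over the gambles $h\in G_E$ with $D\cdot h=1$. These satisfy $1\le\|u\|\,\|h\|$ by \eqref{eq-cs}. If $u\ne0$, then $h=u/\|u\|^2$ is one of them and gives equality.
\end{proof}

\begin{rem}
This is the program of \cite{skulj}. There one writes $f_i'=\lambda_iD+u_i$ with $u_i\cdot D=0$, and uses the matrix with entries $\|D\|^2\lambda_i\lambda_j+u_i\cdot u_j$ and the constraint coefficients $\lambda_i\|D\|^2$. These numbers are $f_i'\cdot f_j'$ and $f_i'\cdot D$.
\end{rem}

\begin{ex}
In the running example of \cite{skulj}, the centred constraints active at $E=(0.4,0.32,0.28)$ are $f_1'=(-0.5,0.5,0)$ and $f_5'=(-0.2,0.6,-0.4)$. For the extreme point $P=\frac1{65}(10,24,31)$ we have $D=\frac{16}{325}(-5,1,4)$. The vector $u=\frac{96}{325}f_1'\in G_E$ satisfies \eqref{eq-opt}, which is all that the proof of Proposition~\ref{p-proj} requires. Hence $d_E(E,P)=48\sqrt2/325\approx0.2089$, in agreement with the value found there.
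\end{ex}

\section{The distance between coherent lower previsions}\label{s-dist}

\subsection{The bound on the distance}
Following \cite{skulj}, define
\[
d(\lpr,\lpr')=\max_{\|h\|=1}|\lpr(h)-\lpr'(h)|,\qquad
d_{\max}=\max_{E\in\E}\,\min_{f\in\K}\,\max_{P\in\E_f}d_E(E,P).
\]
Every term of $d_{\max}$ is evaluated by Proposition~\ref{p-proj} or Corollary~\ref{c-qp}.

\begin{thm}[\v Skulj]\label{t-main}
Let $\lpr$ and $\lpr'$ be extensions of $\lpr_\K$.
\begin{enumerate}[(i)]
\item For every gamble $h$,
\[
|\lpr(h)-\lpr'(h)|\le\min_{f\in\K}\max_{P\in\E_f}P(h)-\nex(h).
\]
For each $h$, equality holds for $\lpr'=\nex$ and a suitable $\lpr$.
\item The distance between the extensions satisfies
\[
d(\lpr,\lpr')\le d_{\max}\le\max_{E\in\E}\,\min_{f\in\K}\,\max_{P\in\E_f}\|P-E\|.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $h$; by symmetry assume $\lpr(h)\ge\lpr'(h)$. Choose $E\in\E$ with $E(h)=\nex(h)$, so that $h\in N_\M(E)$. For any $f\in\K$, the credal set of $\lpr$ contains a point $Q$ with $Q(f)=\lpr_\K(f)$. Then $Q\in\M_f$, and
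\[
\lpr(h)-\lpr'(h)\le Q(h)-E(h)\le\max_{P\in\E_f}(P-E)\cdot h\le\|h\|\max_{P\in\E_f}d_E(E,P).
\]
Since $E$ does not depend on $f$, we may minimize the last two expressions over $f$. This gives the inequality in (i) and $d(\lpr,\lpr')\le d_{\max}$. The remaining inequality in (ii) is Cauchy--Schwarz.

For equality in (i), let $P_f$ maximize $P(h)$ over $\E_f$. The lower envelope $\lpr=\min_{f\in\K}P_f$ is an extension, because all these points lie in $\M$ and $P_f(f)=\lpr_\K(f)$. Its value at $h$ is $\min_{f}\max_{P\in\E_f}P(h)$.
\end{proof}

\begin{rem}
In \cite{skulj} the non-negativity constraints are added to $\K$ by convention, and the algorithm later leaves out their faces. Here they occur only in \eqref{eq-M}, and the minimum runs over the gambles on which the extensions agree. If the extensions also agree on the added indicators, the theorem applies with the enlarged $\K$.
\end{rem}

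The proof of the result of \cite{skulj} is now complete. Nothing below is needed for it.

\subsection{Accuracy of the bound}
Let $\Delta$ be the supremum of $d(\lpr,\lpr')$ over all pairs of extensions, that is, the worst possible error. We use Carath\'eodory's theorem \cite{gruber}: in an affine space of dimension $k$, every point in the convex hull of a set is a convex combination of at most $k+1$ of its points.

\begin{prop}\label{p-conv}
$\Delta\le d_{\max}\le(s-1)\Delta$.
\end{prop}

\begin{proof}
The first inequality is Theorem~\ref{t-main}. For the second, suppose $d_{\max}>0$ and let $E$ attain the outer maximum in its definition. For each $f\in\K$ choose $P_f\in\E_f$ with $d_E(E,P_f)\ge d_{\max}$. As in the preceding proof, the convex hull $\C$ of these points is the credal set of an extension $\lpr$. Since $E$ is extreme and differs from every $P_f$, it lies outside $\C$.

Let $Q$ be the point of $\C$ nearest to $E$, and put $h=Q-E\neq0$. Then $Q$ minimizes $P(h)$ over $P\in\C$, so
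\[
\lpr(h)-\nex(h)\ge(Q-E)\cdot h=\|h\|^2 .
\]
Thus $\Delta\ge\|h\|$.

The point $Q$ is a convex combination of those $P_f$ with $P_f(h)=Q(h)$. As $h$ is non-zero and orthogonal to $1_\X$, these lie in an affine space of dimension $s-2$. By Carath\'eodory's theorem $s-1$ of them suffice, so one of them, say $P_{f^*}$, has weight at least $1/(s-1)$. Let $g\in N_\M(E)$ be a unit gamble attaining $d_E(E,P_{f^*})$. All the numbers $(P_f-E)\cdot g$ are non-negative, and therefore
\[
\|h\|\ge(Q-E)\cdot g\ge\frac{(P_{f^*}-E)\cdot g}{s-1}\ge\frac{d_{\max}}{s-1}.\qedhere
\]
\end{proof}

For $s=2$ the bound is therefore exact. For each $s\ge3$ the next example shows that the factor $s-1$ cannot be lowered.

\begin{ex}
Let $m=s-1\ge2$, $\X=\{0,1,\dots,m\}$ and $c>0$. For $j=1,\dots,m$, put $g_j=1_j-c\,1_0$ and assess
\[
\lpr_\K(g_j)=0,\qquad\lpr_\K(-1_j)=-1 .
\]
These are values of the lower envelope of the point masses $\delta_1,\dots,\delta_m$, so they are coherent. The extreme points of $\M$ are these point masses and $E=(1,c,\dots,c)/(1+mc)$.

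The assessments on $-1_j$ force the credal set of every extension $\lpr$ to contain $\delta_1,\dots,\delta_m$, and hence their average $B$. It follows that $0\le\lpr(h)-\nex(h)\le\max\{0,(B-E)\cdot h\}$ for every $h$, and so
\[
\Delta\le\|B-E\|=\frac{\sqrt{s/m}}{1+mc}.
\]
On the other hand, every face $\M_f$ with $f\in\K$ contains some $\delta_j$. Since $g_j'\in N_\M(E)$ and $(\delta_j-E)\cdot g_j'=1$,
\[
d_{\max}\ge\frac1{\|g_j'\|}=\Big(1+c^2-\frac{(1-c)^2}{s}\Big)^{-1/2}.
\]
As $c\to\infty$, the right-hand side is asymptotic to $\sqrt{s/m}\,/c$. Together with Proposition~\ref{p-conv}, this gives $d_{\max}/\Delta\to s-1$.
\end{ex}

\section{Algorithm}\label{s-alg}
The outer structure of the algorithm in \cite{skulj} is unchanged: list the extreme points, find their normed distances, and form $d_{\max}$. By Proposition~\ref{p-proj}, each distance can be found from the non-negative least squares problem
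\[
\min_{\alpha\ge0}\Big\|\sum_{i\in I}\alpha_if_i'-(P-E)\Big\|,
\]
for which standard methods exist \cite{lawson}. For any minimizer $\alpha$, the distance is the norm of $u=\sum_{i\in I}\alpha_if_i'$. Unlike \eqref{eq-qp}, this problem is always feasible.

The pruning rule of \cite{skulj} also follows. Suppose $P,P'\in\M$ and $P'(f_i)\ge P(f_i)$ for all $i\in I$. With $u$ the projection for $P$, we get $(P'-E)\cdot u\ge(P-E)\cdot u=\|u\|^2$, and so $d_E(E,P')\ge d_E(E,P)$. Thus $P$ may be skipped when maximizing over a face that also contains $P'$.

\section{Conclusions}\label{s-con}
The error bound of \cite{skulj} rests on two facts. The credal set of an extension touches every assessed face, and the normed distance is the length of a projection. They yield the pointwise bound, the normed and Euclidean bounds, and the quadratic program. Proposition~\ref{p-conv} adds that the same computation locates the worst possible error between $d_{\max}/(s-1)$ and $d_{\max}$. The cost of listing the extreme points remains, and we have not addressed it.

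\end{document}
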